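# On the Oblivious Transfer Capacity of Unfair Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $(\gamma,\delta)$-unfair noisy channel is a binary symmetric channel whose crossover probability is only known to lie in $[\gamma,\delta]$ and is chosen by whoever cheats. Crépeau, Dowsley and Nascimento computed its commitment capacity and asked for its oblivious transfer capacity. We determine the latter to first order at low noise, for string oblivious transfer with unrestricted interaction and statistical security against malicious parties. Let $\tau=(2\gamma(1-\gamma)-\delta)/\delta$ be the relative distance from the trivial channels. If $\delta\to0$ and $\tau$ stays above a positive constant, the two capacities are asymptotically equal: both are $(1+o(1))(2\gamma-\delta)\log(1/\delta)$. For every non-trivial channel we determine the oblivious transfer capacity up to a factor polynomial in $1/\tau$, and in particular show that it is positive. Near the trivial channels the capacities separate: for fixed $\gamma$, the commitment capacity vanishes linearly in $\tau$ and the oblivious transfer capacity at least quadratically. An exact formula for fixed parameters remains open.

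## I. Introduction

**Oblivious transfer.** Suppose that a library holds two reports and a reader has paid for one. The library will not hand over both, and the reader will not say which one he wants. Oblivious transfer (OT) [1] resolves this conflict. Alice has two strings $s_0,s_1$ and Bob has a bit $c$. Bob should learn $s_c$ and nothing else, and Alice should learn nothing about $c$. Kilian [2] showed that every two-party computation can be built from this primitive.

**Noise-based cryptography.** Noiseless communication does not give OT against unbounded adversaries, but Crépeau and Kilian [3] showed that a binary symmetric channel does. Ishai et al. [4] obtained a constant rate against malicious parties. These protocols need an accurate knowledge of the noise level.

**Unfair noisy channels.** Damgård, Kilian and Salvail [5] let a cheater choose the noise level in an interval $[\gamma,\delta]$. Their unfair noisy channel (UNC) is trivial if $\delta\ge2\gamma(1-\gamma)$ and gives commitment otherwise. OT was obtained for part of the non-trivial range in [5]–[8], and Damgård et al. [6] gave a compiler from passive to malicious security. Haitner et al. [9] later obtained OT from correlations whose agreement is large compared with the square of their log-ratio leakage. XORing channel uses brings any non-trivial UNC into that range, so bare feasibility can be deduced from [6] and [9]. This says nothing about rates.

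**Oblivious transfer capacity.** The OT capacity is the best ratio between the length of the strings and the number of channel uses. It was introduced by Nascimento and Winter [10]. General upper bounds are due to Ahlswede and Csiszár [11] and Rao and Prabhakaran [12], and malicious parties on erasure-type channels are treated in [13], [14].

For a fair binary symmetric channel with crossover probability $\delta$ and passive parties, Suda and Watanabe [15] showed that the capacity has infinite slope at $\delta=0$. A recent preprint [16] gives the lower bound $h(2\delta(1-\delta))-h(\delta)$ in the same setting, which is asymptotic to the upper bound $h(\delta)$. For the UNC, Crépeau, Dowsley and Nascimento [17] found the commitment capacity and left the OT capacity open. We know of no earlier estimate of it.

Our contribution is Theorem III.3. At low noise and away from the trivial channels, a UNC yields OT at asymptotically the same rate as commitment, even against malicious parties. At every noise level, we find the capacity up to a factor that depends only on the relative distance from the trivial channels. Close to those channels, OT is more expensive than commitment by an unbounded factor.

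The protocol turns the position of each channel error into a multiplication triple and combines these unreliable triples with almost no loss. A separate recursion increases the distance from triviality at polynomial cost. Several ingredients are borrowed:

- Triples are due to Beaver [18]. Shares of sparse vectors are also used to generate correlations in [19].
- The combiner follows the approach of Harnik et al. [20], with the secret sharing of Chen and Cramer [21]. Its use of several queries resembles private information retrieval from coded storage [22].
- One consistency test is the Bennett–Rudich technique described in [23].
- The recursion uses Maurer's advantage distillation [24], as does [9].
- The converse adapts intrinsic information [25] and the auxiliary variables of [12].

Section II collects notation and known results. Section III gives the model and the main theorem. Section IV proves the direct part and Section V the converse. Section VI lists what remains open.

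## II. Preliminaries

### A. Notation

Logarithms are binary, $h$ is the binary entropy, and $a*b=a(1-b)+b(1-a)$. We write $\mathrm{Ber}(a)$ for the law of a bit that equals 1 with probability $a$. Distances between distributions are statistical distances. For vectors $u,v$, the matrix $(u_iv_j)$ is denoted by $u\otimes v$.

An event holds *with overwhelming probability* if its complement has negligible probability as the length of the protocol grows, all other parameters being fixed. Concentration of sums of independent bounded variables is by Hoeffding's inequality.

### B. Entropies and Hashing

We use Fano's inequality, the leftover-hash lemma and the chain rule for smooth min-entropy, as in [17]. We also use the continuity of conditional entropy: if $S$ has $k$ bits, changing the law of $(S,V)$ by $\epsilon$ changes $H(S|V)$ by $O(\epsilon k+1)$.

The next lemma is the binding argument of [17, Section IV].

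**Lemma II.1.** *Fix $\mathcal S\subseteq\{0,1\}^n$ with $|\mathcal S|\le2^l$, where $l\le n$. A party receives a random $4n$-wise independent hash function with $l$ output bits and announces a value. It then receives a random 2-universal hash function with $l'$ output bits and announces a second value. Except with probability $O(2^{-n}+n^22^{-l'})$, at most one element of $\mathcal S$ has both announced hash values.*

### C. Algebraic Geometry Codes

Fix a curve of genus $\mathfrak g$ over $\mathbb F_q$ and a rational point $P_\infty$. Let $\mathcal L_d$ be the space of functions with a pole of order at most $d$ at $P_\infty$ and no other pole.

**Lemma II.2** ([26]). *We have $\mathcal L_d\mathcal L_{d'}\subseteq\mathcal L_{d+d'}$, and a nonzero element of $\mathcal L_d$ has at most $d$ zeros. Evaluation of $\mathcal L_d$ on any set of at most $d-2\mathfrak g$ rational points other than $P_\infty$ is surjective.*

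**Lemma II.3** ([27]). *If $q$ is a square, then for every $i\ge1$ there is a curve over $\mathbb F_q$ of genus at most $q^{i/2}$ with at least $(\sqrt q-1)q^{i/2}$ rational points.*

## III. Problem Statement

### A. Unfair Noisy Channels

**Definition III.1.** Let $0<\gamma\le\delta<1/2$. Each use of the $(\gamma,\delta)$-UNC carries a bit from Alice to Bob and flips it independently with some probability in $[\gamma,\delta]$. If both parties are honest, these probabilities form an arbitrary unknown sequence fixed in advance. If one party cheats, it chooses the probability before each use.

Our converse uses only constant sequences, so all results also hold when a single noise level is chosen for the whole execution. Put

$$
\theta=\frac{\delta-\gamma}{1-2\gamma},\qquad \Delta=2\gamma(1-\gamma)-\delta,\qquad C_{\rm com}=h(\gamma)-h(\theta).
$$

Then $\gamma*\theta=\delta$ and $\gamma-\theta=\Delta/(1-2\gamma)$. The channel is *non-trivial* if $\Delta>0$, which we assume throughout.

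The number $C_{\rm com}$ is the commitment capacity found in [17]. The converse there assumes that the public discussion is independent of the channel output given the input. We use neither that converse nor that assumption.

*Remark 1.* In proving security we may assume that a cheater always selects $\gamma$, since it can add any further noise itself.

*Remark 2.* The channel can be reversed. Alice sends a uniform bit $x$, and Bob receives $y$ and publishes $y\oplus b$. Alice adds $x$ and obtains a noisy copy of $b$. When Alice is honest the noise is independent of $y$, so this is a $(\gamma,\delta)$-UNC from Bob to Alice.

### B. Oblivious Transfer Capacity

Alice has inputs $s_0,s_1\in\{0,1\}^k$ and Bob has a bit $c$. They have private randomness and a free authenticated noiseless channel in both directions. They use the UNC $n$ times, interleaved arbitrarily with noiseless messages. Aborts are announced.

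**Definition III.2.** A protocol has *error* $\epsilon$ if the following hold against unbounded parties.

- *Correctness.* If both parties are honest, Bob outputs $s_c$ with probability at least $1-\epsilon$, for all inputs and all admissible noise levels.
- *Security for Bob.* For every strategy of Alice, her views for $c=0$ and $c=1$ are within distance $\epsilon$.
- *Security for Alice.* For every strategy of Bob there is a simulator that selects a bit $c'$, receives $s_{c'}$, and reproduces his view within distance $\epsilon$, for all $s_0,s_1$.

The *OT capacity* $C_{\rm OT}$ is the supremum of the limiting rates $k/n$ of protocols whose error tends to zero as $n\to\infty$. Our protocols have negligible error.

The main theorem uses two normalizations of $\Delta$, both in $(0,1)$:

$$
\tau=\frac{\Delta}{\delta},\qquad g_0=\frac{2\Delta}{1-2\delta}=1-\frac{(1-2\gamma)^2}{1-2\delta}.
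$$

**Theorem III.3.** *There are absolute constants $\alpha,K>0$ such that the following hold for non-trivial $(\gamma,\delta)$-UNCs.*

*(a) Always $C_{\rm OT}\le C_{\rm com}$. As $\delta\to0$, uniformly in $\gamma$,*

$$
C_{\rm OT}\ \ge\ C_{\rm com}-O\Big(\delta\sqrt{\log(1/\delta)\,\log\log(1/\delta)}\Big).
$$

*If also $\tau$ is bounded away from zero, both capacities are $(1+o(1))(2\gamma-\delta)\log(1/\delta)$.*

*(b) For all parameters,*

$$
\alpha\,\tau^Kh(\delta)\ \le\ C_{\rm OT}\ \le\ 5\,\tau\,h(\delta).
$$

*(c) For all parameters,*

$$
\alpha\,\delta(1-2\delta)^2g_0^K\,C_{\rm com}\ \le\ C_{\rm OT}\ \le\ \log\Big(1+\frac{\Delta^2}{(2\gamma-\delta)^2}\Big).
$$

For fixed $\gamma$ and $\Delta\to0$ we have $C_{\rm com}=\Theta(\Delta)$, whereas $C_{\rm OT}$ lies between $\Omega(\Delta^K)$ and $O(\Delta^2)$.

Part (c) also covers very noisy channels. Suppose $\delta\to1/2$ while $(1-2\gamma)/(1-2\delta)$ stays bounded. Then $g_0\to1$ and $\theta$ stays away from $1/2$. Hence $C_{\rm OT}=\Theta((1-2\delta)^2)$, the order of the Shannon capacity $1-h(\delta)$.

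## IV. Protocol - Direct Part

We first obtain commitments and show how to turn unreliable multiplication triples into OT. We then produce the triples in two ways. The first is asymptotically optimal at low noise, and the second works for every non-trivial channel.

### A. Commitments

An *ideal commitment* stores a string chosen by one party and reveals it to the other when the first party asks.

**Lemma IV.1.** *An ideal commitment to $k$ bits, in either direction, can be realized with $n'=\lceil2(k+\lambda)/C_{\rm com}\rceil$ channel uses and simulation error $2^{-\Omega(\lambda)}$.*

**Proof.** We use the protocol of [17], with Remark 2 for the reverse direction. Fix a small $\nu>0$ with $\theta+\nu<\gamma$ and $h(\theta+\nu)+2\nu<h(\gamma)-C_{\rm com}/2$.

The committer sends a uniform $x\in\{0,1\}^{n'}$, which is received as $y$. It answers the challenges of Lemma II.1 for $x$, with $l=\lceil n'h(\theta+\nu)\rceil$ and $l'=\lceil\nu n'\rceil$. It then publishes a random 2-universal hash function with $k$ output bits, and its string masked with the hash of $x$. To open, it reveals $x$. The receiver checks both answers and that $x$ is within Hamming distance $(\delta+(1-2\gamma)\nu/2)n'$ of $y$. Honest openings pass with overwhelming probability.

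For a cheating receiver, the smooth min-entropy of $x$ given $y$ and the two answers is at least $k+\Omega(n')$, with exponentially small smoothing. By the leftover-hash lemma, its views for any two committed strings are $2^{-\Omega(n')}$-close. The simulator commits to zero. At the opening it samples $x$ from its conditional law given the view and the true string.

For a cheating committer, let $z$ be the actual channel input and $\mathcal S$ the ball of radius $(\theta+\nu)n'$ around $z$. The committer's view is independent of the noise. A string outside $\mathcal S$ has expected distance more than $(\delta+(1-2\gamma)\nu)n'$ from $y$, so it is rejected except with probability $2^{-\Omega(n')}$. By Lemma II.1, except with probability $2^{-\Omega(n')}$, at most one string in $\mathcal S$ can be opened. The simulator extracts the committed value from that string. ∎

Neither simulator rewinds, so commitments can be replaced by ideal ones one at a time. From now on we treat them as ideal and count their cost.

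### B. From Triples to Oblivious Transfer

Let $q$ be an even power of 2, let $\mathbb F=\mathbb F_q$, and fix integers $m,\ell\ge1$. A *triple* is an element of the form $(u,v,u\otimes v)$ in

$$
\mathcal W=\mathbb F^m\times\mathbb F^{\ell+1}\times\mathbb F^{m\times(\ell+1)}.
$$

There are $L=q^{m+\ell+1}$ triples.

**Definition IV.2.** An *$(M,p,\varepsilon)$-supply* is a protocol without inputs that, unless aborted, gives each party $M$ shares in $\mathcal W$. It must satisfy two conditions.

1. If both parties are honest, then with overwhelming probability there is no abort and the two shares add up to a triple at all but $\varepsilon M$ indices.
2. For every cheater there is a random variable $V$ that contains its view and determines whether an abort occurred. If none did, $V$ determines a set $G$ of *good* indices, the honest shares outside $G$, and offsets $o_i$ for $i\in G$. Given $V$, the honest shares in $G$ are $o_i+(u_i,v_i,u_i\otimes v_i)$, with the pairs $(u_i,v_i)$ independent and uniform. The probability that there is no abort and $|G|<(1-p)M$ is negligible.

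We may assume that the cheater knows $V$.

Each index allows one multiplication. Alice has $a\in\mathbb F^{\ell+1}$, a matrix $r\in\mathbb F^{m\times(\ell+1)}$ and a share $(\sigma_1,\sigma_2,\sigma_3)$. Bob has $b\in\mathbb F^m$ and a share $(\sigma_1',\sigma_2',\sigma_3')$.

1. Alice sends $\sigma_1$.
2. Bob sets $u=\sigma_1+\sigma_1'$ and sends $\sigma_2'$ and $b'=b+u$.
3. Alice sends $a'=a+\sigma_2+\sigma_2'$ and $z=r+b'\otimes a+\sigma_3$. Bob outputs $z+\sigma_3'+u\otimes a'$.

If the shares add up to a triple, the output is $b\otimes a+r$. At a good index $i$ we also have the following two properties.

**(M1)** A cheating Alice receives a uniform message independent of $b$, because its two parts are masked by $v_i$ and $u_i$.

**(M2)** A cheating Bob fixes an effective input $b^*=b'+u_i$ in step 2 and learns only $b^*\otimes a+r$. Indeed, up to known offsets, $a'$ is the uniform vector $a+v_i$, and $z$ is $(b^*\otimes a+r)+u_i\otimes(a+v_i)$.

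**Theorem IV.3.** *Suppose $\sqrt q\ge4/\varepsilon$ and $1-2p-18\varepsilon>0$. An $(M,p,\varepsilon)$-supply and $o(M)$ further channel uses give OT with negligible error for strings of length*

$$
\Big(\frac m{m+1}(1-2p-18\varepsilon)-o(1)\Big)M\ell\log q .
$$

**Proof.** By Lemma II.3 there are $N=\Theta(\sqrt M)$ and a curve with at least $2N+1$ rational points and genus $\mathfrak g\le\varepsilon N$. Put

$$
T=\lfloor M/N\rfloor,\quad \lambda=\lceil T^{1/3}\rceil,\quad w=\lceil(p+5\varepsilon)N\rceil,\quad \kappa=\Big\lfloor\frac{(1-2p-18\varepsilon)N-3}{m+1}\Big\rfloor,
$$

$$
d_A=w+m\kappa+2\mathfrak g,\qquad d_B=w+\kappa+2\mathfrak g,\qquad d=d_A+d_B<(1-4\varepsilon)N .
$$

Choose rational points $P_1,\dots,P_N$ and sets $\mathcal Q_1,\dots,\mathcal Q_m$ of $\kappa$ rational points each, all distinct and different from $P_\infty$. A tuple $B=(B_1,\dots,B_m)\in\mathcal L_{d_B}^m$ *encodes* a bit if each $B_j$ equals that bit on all of $\mathcal Q_j$. Using $m$ functions keeps $d_B$ small; a single function would lose half of the rate.

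The parties proceed as follows and abort if a check fails.

1. They run the supply and arrange $NT$ of its indices in $N$ rows and $T$ columns. Each row is shifted cyclically by a jointly random amount: Alice commits to random shifts, Bob announces his own, Alice opens, and the shifts are added. Each column is now a *batch*.

2. They do the following independently for all batches $t$, in parallel. Bob picks a uniform bit $c_t$ and a uniform $B$ encoding it. Alice picks uniform $A\in\mathcal L_{d_A}^\ell$ and $R_1,\dots,R_m\in\mathcal L_d^\ell$. At position $i$ they multiply with
$$
b_i=B(P_i),\qquad a_i=(A(P_i),a_i^0),\qquad \text{row } j \text{ of } r_i=(R_j(P_i),r_{ij}^0),
$$
where the *check entries* $a_i^0,r_{ij}^0$ are fresh uniform field elements. For $x\in\{0,1\}$ Alice defines
$$
S_{t,x}=\big(xA(Q)+R_j(Q)\big)_{j\le m,\ Q\in\mathcal Q_j}.
$$

3. Let $\mathbf c=(c,c_1,\dots,c_T)$. For $l=1,\dots,\lambda$, Bob picks a uniform binary vector $\mathbf r_l$ and commits separately to $\mathbf r_l$ and $\mathbf r_l\oplus\mathbf c$.

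4. Alice selects $\lceil T/\lambda\rceil$ random batches for testing. For each of them Bob reveals $c_t$, $B$ and the last columns of his outputs. Alice checks that $B$ encodes $c_t$ and that the reported columns are correct for $B$ at all but $2\varepsilon N$ positions.

5. Bob announces $\hat c_t=c\oplus c_t$ for each untested batch. The bits announced in steps 4 and 5 form a linear function $\Gamma(\mathbf c)$. He also announces every $\Gamma(\mathbf r_l)$. For each $l$, Alice has a random one of the two commitments opened and checks its image under $\Gamma$.

6. Let $T'$ be the number of untested batches, and regard each $S_{t,x}$ as an element of the field of order $q^{\ell m\kappa}$. Let $H$ be a $(T'-\lambda^2)\times T'$ Vandermonde matrix over this field. For $x=0,1$, Alice sends $s_x$ masked with
$$
K_x=H\,(S_{t,\,x\oplus\hat c_t})_{t\text{ untested}}.
$$

*Correctness.* Each batch takes an independent uniform index from every row. So, with overwhelming probability, each batch has at most $2\varepsilon N$ faulty multiplications, and all checks pass. At the other positions Bob holds the values of $B_jA+R_j\in\mathcal L_d^\ell$. Since $N-d>4\varepsilon N$, he can decode these functions. Their values on the sets $\mathcal Q_j$ give $S_{t,c_t}$, hence $K_c$ and $s_c$. If decoding fails, he outputs a default string and says nothing.

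*Security for Bob.* By the same sampling argument, we may assume against either cheater that each batch has at most $(p+\varepsilon)N\le w$ positions that are not good.

By (M1), Alice's view through step 3 depends on Bob's choices only through the $b_i$ at those positions. By Lemma II.2, these values are uniform whatever the bit $c_t$. Given her view, the batches are therefore independent and the $c_t$ are uniform.

Step 4 discloses data of the tested batches only, so the $\hat c_t$ are uniform whatever the value of $c$. The rest of step 5 can be generated from $\Gamma(\mathbf c)$, because each opened vector is uniform subject to its announced image. Her view is thus independent of $c$.

*Security for Alice.* Say that a batch has *type* $x$ if some $B$ encoding $x$ agrees with Bob's effective inputs at all but $4\varepsilon N$ good positions. A batch cannot have both types. Otherwise two distinct functions of $\mathcal L_{d_B}$ would agree at $(1-p-9\varepsilon)N>d_B$ or more points.

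We first show that a batch of type $x$ hides $S_{t,1-x}$. Let $\mathcal E$ consist of the positions that are not good and those where $b_i^*\ne B(P_i)$. Then $|\mathcal E|\le w$. For $A'\in\mathcal L_{d_A}^\ell$ vanishing on $\mathcal E$, consider the translation

$$
A\mapsto A+A',\qquad R_j\mapsto R_j+B_jA' .
$$

It preserves Alice's inputs on $\mathcal E$ and, by (M2), everything Bob learns outside $\mathcal E$. It preserves $S_{t,x}$ and shifts $S_{t,1-x}$ by the values of $A'$ on the sets $\mathcal Q_j$. By Lemma II.2 these values are arbitrary. Hence $S_{t,1-x}$ is uniform given Bob's view, $S_{t,x}$, the check entries and all other batches. Alice does not use $A$ or the $R_j$ in steps 3–5, so this remains true before step 6.

Next suppose that, in a tested batch, Bob announces a bit that is not its type. His announced $B$ then differs from his effective inputs at $D>4\varepsilon N$ good positions. To pass at one of them he must guess $a_i^0$, which is masked by the $r_{ij}^0$. He needs at least $D/2$ correct guesses. This has probability at most $2^Dq^{-D/2}\le2^{-D}$.

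Now let $\mathbf c^{(l)}$ be the XOR of the $l$-th pair of committed vectors. If no $\Gamma(\mathbf c^{(l)})$ equals the announced value, step 5 succeeds with probability at most $2^{-\lambda}$. The types and the vectors $\mathbf c^{(l)}$ are fixed before the tested batches are chosen. So, except with probability $\lambda e^{-\lambda}$, any $\mathbf c^{(l)}$ that gives the type of every tested batch gives the type of all but $\lambda^2$ batches.

Consequently, except with negligible probability, if Alice reaches step 6 there is a bit $c'$ such that all but $\lambda^2$ untested batches have type $c'\oplus\hat c_t$. Any $T'-\lambda^2$ columns of $H$ are linearly independent. Therefore $K_{1-c'}$ is uniform given Bob's view and $K_{c'}$.

The simulator runs steps 1–5, which do not involve $s_0,s_1$, and samples $V$ along with them. It finds $c'$, masks $s_{c'}$ with $K_{c'}$, and sends a uniform string in place of the other message.

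*Rate.* The strings have $(T'-\lambda^2)m\kappa\ell\log q$ bits, as claimed. The commitments cost $O(N\log T+\lambda T)=o(M)$ channel uses. ∎

### C. Triples at Low Noise

Label the positions of a block of $L$ bits by the pairs $(u,v)$, and define the $\mathbb F_2$-linear map

$$
\phi(x)=\sum_{(u,v):\ x_{u,v}=1}(u,v,u\otimes v).\tag{1}
$$

If two blocks $x,y$ differ in a single uniform position, then $\phi(x)+\phi(y)$ is a uniform triple.

**Lemma IV.4.** *If $\delta L\le\varepsilon\le1/30$, there is an $(M,\,1-\gamma/\delta+6\varepsilon,\,\varepsilon)$-supply that uses the channel at most $M/\delta$ times, for arbitrarily large $M$.*

**Proof.** Let $\beta=\delta L$ and $M=\lceil(1+\beta)\beta J\rceil$, where $J\to\infty$.

1. Alice sends $J$ uniform blocks over the UNC and announces their parities.
2. Bob announces the set $I$ of blocks whose received parity is different, and sends back all received blocks outside $I$. Either party aborts if $|I|>M$.
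3. Alice aborts if more than $\beta^2J$ returned blocks differ from hers.
4. Each party applies $\phi$ to its blocks in $I$ and pads the list with zeros to length $M$.

The number of channel uses is $LJ\le M/\delta$.

*Honest parties.* A block contains an error with probability at most $\beta$, and two or more errors with probability at most $\beta^2/2$. Only blocks of the second kind count in step 3 or give a faulty triple. The first condition of Definition IV.2 follows.

Against a cheater, a block has exactly one error with probability $L\gamma(1-\gamma)^{L-1}\ge\gamma L-\beta^2$. Call such a block *single*. Given the number of errors in every block, the error positions in the single blocks are independent and uniform.

*Cheating Alice.* Her announcements are independent of the noise. Suppose she lies about the parity of more than $2\beta J$ blocks. With overwhelming probability, at least $2\beta(1-\beta)J-o(J)>M$ of them are error-free, and Bob aborts. Otherwise let $G$ be the set of single blocks whose parity she reported truthfully. Then $G\subseteq I$, and with overwhelming probability $|G|\ge(1-2\beta)(\gamma L-\beta^2)J-o(J)$.

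*Cheating Bob.* His message is independent of the error positions in the single blocks. Each single block outside $I$ is therefore returned correctly with probability at most $1/L$, independently. If there are more than $2\beta^2J$ such blocks, Alice aborts with overwhelming probability. Otherwise let $G$ be the set of single blocks in $I$. With overwhelming probability $|G|\ge(\gamma L-3\beta^2)J-o(J)$.

In both cases let $V$ consist of the cheater's view, the number of errors in each block, and all the noise outside $G$. The error positions in $G$ remain independent and uniform. The offsets are the images under $\phi$ of the blocks that the cheater actually sent or received. Finally, $|G|\ge(\gamma/\delta-4\beta)\beta J\ge(\gamma/\delta-6\varepsilon)M$ for large $J$. ∎

### D. Moving Away from the Trivial Channels

Alice and Bob hold XOR shares of the noise. They can evaluate a parity decision tree on it by both announcing the queried parities of their own strings. In the next lemma, $f$ represents the part of the noise that a cheater knows.

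**Lemma IV.5.** *Fix $\mathcal W$ and $\xi>0$. There is a parity decision tree on*

$$
\Lambda=O\Big(\frac{g_0^{-K_0}}{\delta(1-2\delta)^2}\Big)
$$

*bits, with an $\mathbb F_2$-linear map $\phi_\omega:\{0,1\}^\Lambda\to\mathcal W$ at each leaf $\omega$, that has the following property. Let $f\sim\mathrm{Ber}(\theta)^\Lambda$ and $e\sim\mathrm{Ber}(\gamma)^\Lambda$ be independent, and let $\omega$ be the leaf reached by $f\oplus e$. Then $(f,\omega,\phi_\omega(f\oplus e))$ is within distance $\xi$ of $(f,\omega)$ together with an independent uniform triple. The constant $K_0$ is absolute, and the implied constant depends only on $\xi$ and $L$.*

**Proof.** We compare the cheater with a better informed one, for whom the channel would be exactly on the boundary of triviality. Since $(1-2\gamma)^2<1-2\delta$, we can split each bit of $e$ into independent parts $f'\oplus e'$ with $\mathbb E(-1)^{e'}=\sqrt{1-2\delta}$. The better informed cheater knows $f'$ as well as $f$.

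*Sources.* A *source* is a finite set of bits of $f\oplus e$, conditioned on the values of certain parities, with one further parity written as a sign $E=\pm1$. Let $U$ be the values of $f$ on these bits, and $U^*$ the values of $(f,f')$. Put

$$
\rho=\mathbb E[E],\qquad \mu=\mathbb E[E\mid U],\qquad \mu^*=\mathbb E[E\mid U^*].
$$

We produce a source by querying parities. When an answer is wrong, we discard all bits of that attempt and try again. The *cost* is the expected number of bits consumed.

Call a source *symmetric* if, given $E=-1$, the law of $\mu^*$ is symmetric about zero. This says that $(1-x)\Pr[\mu^*=x]=(1+x)\Pr[\mu^*=-x]$ for all $x$. Equivalently, $\mathbb E\big[\mu^*\,\big|\,|\mu^*|\big]=(\mu^*)^2$. In particular $\mathbb E(\mu^*)^2=\rho$. Since $\mu=\mathbb E[\mu^*\mid U]$, the *gap* of a symmetric source satisfies

$$
g:=1-\frac{\mathbb E\mu^2}{\rho}=\frac{\mathbb E(\mu^*-\mu)^2}{\rho}.\tag{2}
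$$

A single bit has $\rho=1-2\delta$, $|\mu^*|=\sqrt\rho$ and $|\mu|=1-2\gamma$. It is a symmetric source with gap $g_0$. We use two operations on independent copies of a symmetric source.

*Product.* Take $E=E_1E_2$. Both posterior means multiply, so the result is symmetric by the second form of the definition. The cost doubles, $\rho$ becomes $\rho^2$, and $g$ becomes $2g-g^2$.

*Merge.* Condition on $E_1=E_2$ and take the common sign. The event has probability $(1+\rho^2)/2$, and the new parameters are

$$
\rho'=\frac{2\rho}{1+\rho^2},\qquad \mu'=\frac{\mu_1+\mu_2}{1+\mu_1\mu_2},
$$

with the same formula for $\mu^*$. Given $E=-1$, the variables $\mu_1^*,\mu_2^*$ are independent and symmetric, so the result is symmetric. The ratio of the cost to $\rho^2$ is multiplied by $1+\rho^2$. We claim that

$$
g'\ge(1-3\sqrt\rho\,)\,g.\tag{3}
$$

Conditioning multiplies the law of $(U_1,U_2)$ by $(1+\mu_1\mu_2)/(1+\rho^2)$, and likewise for the starred variables. Let $F(x,y)=(x+y)^2/(1+xy)$. With expectations taken before conditioning,

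$$
(1+\rho^2)\rho'g'=\mathbb EF(\mu_1^*,\mu_2^*)-\mathbb EF(\mu_1,\mu_2).
$$

For $|x|,|y|<1$,

$$
\frac12\frac{\partial^2F}{\partial x^2}=\frac{(1-y^2)^2}{(1+xy)^3}\ge\frac{(1-|y|)^2}{1+|y|}\ge1-3|y| .
$$

Replace $\mu_1^*$ by $\mu_1$, and then $\mu_2^*$ by $\mu_2$. In each Taylor expansion the linear term has mean zero. Both $\mathbb E|\mu|$ and $\mathbb E|\mu^*|$ are at most $\sqrt\rho$. So by (2) each replacement lowers the expectation by at least $(1-3\sqrt\rho)\rho g$. This proves (3).

*Recursion.* Let $\rho_0=10^{-4}$. To *normalize* a source with $\rho\le\rho_0$, merge repeatedly while $\rho\le\rho_0/2$. This ends with $\rho\in(\rho_0/2,\rho_0]$. Each merge multiplies $\sqrt\rho$ by at least $1.4$. By (3), normalization keeps a fraction of the gap that is at least

$$
1-\frac{3\sqrt{\rho_0/2}}{1-1/1.4}>0.9 .
$$

It multiplies the ratio of the cost to $\rho^2$ by at most 2.

Starting from a single bit, take products until $\rho\le\rho_0$. This costs $O(1/\delta)$ and leaves $\rho\ge\rho_0^2(1-2\delta)$. After normalization the gap is at least $0.9g_0$ and the cost is $O(1/(\delta(1-2\delta)^2))$.

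While $g<1/2$, take one product and normalize. Each round multiplies the gap by at least $1.5\cdot0.9=1.35$ and the cost by at most $64/\rho_0^2$. We reach a source with $g\ge1/2$ and $\rho\in(\rho_0/2,\rho_0]$ at a cost of the order claimed for $\Lambda$.

*Producing a triple.* Let $r$ be a large integer. The product of $r$ copies of this source has mean $\rho_1=\rho^r$ and $\mathbb E\mu^2\le2^{-r}\rho_1$. The laws of its $U$ given $E=1$ and given $E=-1$ have Bhattacharyya coefficient

$$
\frac{\mathbb E\sqrt{1-\mu^2}}{\sqrt{1-\rho_1^2}}\ge1-2^{-r}\rho_1 .
$$

Condition $j=\lceil r/\rho_1\rceil$ such products on having the same sign. This succeeds with probability at least $2^{-j}$, and the common sign is $-1$ with probability between $3^{-j}$ and $\exp(-2r)$. The coefficient is multiplicative, so it is now at least $1-(r+1)2^{-r}$. The two conditional laws of $U$ are therefore within distance $\sqrt{2(r+1)2^{-r}}$.

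Finally take $L$ copies of the last source, condition on an odd number of signs being $-1$, and apply (1) to the indicator vector of those signs. As $r\to\infty$, that vector approaches a uniform vector of weight one that is independent of the $U$'s. Choose $r$, depending only on $\xi$ and $L$, so that the distance is at most $\xi/2$. These last steps multiply the cost by a factor bounded in terms of $r$ and $L$.

Every query involves only retained bits or only discarded bits. So, given all answers, the retained bits have the law just analysed and are independent of the others. Stop the procedure if it needs more than $\Lambda$ bits, where $\Lambda$ is $2/\xi$ times its cost, rounded up, and use the zero map at such leaves. By Markov's inequality this adds at most $\xi/2$ to the distance. ∎

### E. Triples from Any Non-Trivial Channel

A malicious party need not add independent noise, and need not answer the queries truthfully. We deal with both problems by opening a vanishing fraction of its committed string.

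**Lemma IV.6.** *Fix $\mathcal W$ and $\varepsilon>0$, and take $\Lambda$ from Lemma IV.5 with $\xi=\varepsilon/(L+4)$. There is an $(M,\varepsilon,\varepsilon)$-supply that uses the channel at most $11\Lambda M/C_{\rm com}$ times, for arbitrarily large $M$.*

**Proof.** Convolution with $\mathrm{Ber}(\gamma)^\Lambda$ is an invertible linear map, and it sends $\mathrm{Ber}(\theta)^\Lambda$ to $\mathrm{Ber}(\delta)^\Lambda$. So there is $\zeta\in(0,\xi]$ such that any distribution whose image is within $2\zeta$ of $\mathrm{Ber}(\delta)^\Lambda$ is itself within $\xi$ of $\mathrm{Ber}(\theta)^\Lambda$. Let $M=s^2$, where $s\to\infty$.

1. Alice sends $2\Lambda M$ uniform bits. Bob announces a random permutation, by which both reorder their strings. Alice reveals the first half, and Bob computes its error frequency $\hat\delta$. If $\hat\delta<\delta$, he flips each of his remaining bits with probability $(\delta-\hat\delta)/(1-2\hat\delta)$. Call the two remaining strings $x$ and $y$.
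2. Each string is cut into $s$ *chunks*, each made of $s$ *words* of $\Lambda$ bits. Both parties commit to each of their chunks.
3. They evaluate the tree on every word of $x\oplus y$.
4. Each party has $\lceil\sqrt s\,\rceil$ random chunks of the other opened. It checks the other's messages in these chunks. It also checks that, in each of them, the empirical distribution of the words of $x\oplus y$ is within $\zeta$ of $\mathrm{Ber}(\delta)^\Lambda$.
5. Each party applies to each of its words the map $\phi_\omega$ of the leaf reached.

Lemma IV.1 with $\lambda=s$ gives the stated number of channel uses.

*Honest parties.* With overwhelming probability the two halves have error frequencies within $o(1)$ of each other, and $x\oplus y$ has relative weight $\delta+o(1)$. Its law is invariant under permutations. Given its weight, it is therefore a string of independent $\mathrm{Ber}(\delta+o(1))$ bits conditioned on an event of probability at least $1/(\Lambda M+1)$. So, with overwhelming probability, every chunk satisfies the frequency check. The fraction of faulty triples is then at most $\xi+\zeta\le\varepsilon$.

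*One cheater.* If Alice cheats, give her the flips that Bob made in step 1. For either cheater, the honest string is now $z\oplus e$, where $z$ is known and $e$ is $\mathrm{Ber}(\gamma)$ noise independent of the cheater's view. Let $\tilde x$ be the string to which the cheater commits, and put $f=\tilde x\oplus z$. The two committed strings add up to $f\oplus e$. We index their words by $i$.

For a word $f_i$ and a leaf $\omega$, let $D(f_i,\omega)$ be the distance of the conditional law of $\phi_\omega(f_i\oplus e_i)$ from the uniform law on triples. Each triple has conditional probability at least $1/L-D(f_i,\omega)$. We can therefore attach a random *flag* to each word, independently, with two properties. It is raised with conditional probability at most $L\,D(f_i,\omega)$. When it is not raised, $\phi_\omega(f_i\oplus e_i)$ is exactly a uniform triple. By Lemma IV.5, the probability of a flag averaged over $f_i\sim\mathrm{Ber}(\theta)^\Lambda$ is at most $L\xi$.

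After step 2, give the cheater the true leaf and the flag of every word. Also give it $e_i$ in three cases: if word $i$ is flagged, as soon as it answers a query in that word inconsistently with $\tilde x$, and when that word's chunk is selected by either party in step 4. This information determines all the honest party's answers, openings and checks.

Let $V$ be the enlarged view and $G$ the set of words whose $e_i$ was never disclosed. Each disclosure is decided by information already given and by independent coins. Hence the words in $G$ remain independent, each with its conditional law given $f_i$, its leaf and the absence of a flag. The honest share of such a word is $\phi_\omega(\tilde x_i)$ plus a uniform triple, as required.

It remains to bound $|G|$. Call a chunk *spoiled* if it would fail the honest party's checks. This is decided before step 4. If more than $\xi s$ chunks are spoiled, the honest party aborts except with probability $(1-\xi)^{\sqrt s}$.

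Given $f$, two statements hold for all chunks with overwhelming probability. First, the empirical distribution of the $f_i\oplus e_i$ is within $\zeta$ of that of the $f_i$ convolved with $\mathrm{Ber}(\gamma)^\Lambda$. Second, the fraction of flags exceeds its mean by at most $\xi$.

In an unspoiled chunk, the choice of $\zeta$ then puts the empirical distribution of the $f_i$ within $\xi$ of $\mathrm{Ber}(\theta)^\Lambda$. So at most a fraction $(L+2)\xi$ of its words are flagged. Altogether, the fraction of words outside $G$ is at most $(L+3)\xi+o(1)\le\varepsilon$. ∎

### F. Achievable Rates

We now prove the lower bounds of Theorem III.3. Write $D=\log(1/\delta)$.

*Part (a).* Given $m\ge1$ and $\varepsilon\le1/30$, let $q$ be the least even power of 2 with $\sqrt q\ge4/\varepsilon$. Then $q<64/\varepsilon^2$. The largest integer $\ell$ with $\delta q^{m+\ell+1}\le\varepsilon$ satisfies $\ell\log q>D-(m+3)\log q$. Theorem IV.3 and Lemma IV.4 give

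$$
C_{\rm OT}\ \ge\ \frac m{m+1}\,\big(2\gamma-\delta-30\varepsilon\delta\big)\Big(D-(m+3)\log\frac{64}{\varepsilon^2}\Big)\tag{4}
$$

whenever both bracketed factors are positive. On the other hand, $h$ is concave, $\theta\ge\delta-\gamma$ and $\gamma>\delta/2$, so

$$
C_{\rm com}\le(\gamma-\theta)\frac{h(\gamma)}{\gamma}\le(2\gamma-\delta)\log\frac{2e}{\delta}.\tag{5}
$$

Take $\varepsilon=1/D$ and $m=\lceil\sqrt{D/\log D}\,\rceil$. Then (4) gives

$$
C_{\rm OT}\ge(2\gamma-\delta)D-O\big(\delta\sqrt{D\log D}\big).
$$

This also holds trivially if the first bracket in (4) is not positive. Together with (5), it proves the lower bound in (a). The last assertion of (a) follows from $2\gamma-\delta\ge\tau\delta$ and the converse below.

*Part (c).* Apply Theorem IV.3 and Lemma IV.6 with $m=\ell=1$, $p=\varepsilon=1/40$ and $q=2^{16}$. The rate is $\Omega(C_{\rm com}/\Lambda)$, which is the claimed bound for any $K\ge K_0$.

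*Part (b).* If $\delta\le(\tau/480)^{16}$, use (4) with $m=1$ and $\varepsilon=\tau/60$. This gives $C_{\rm OT}\ge\tau\delta D/8\ge\tau h(\delta)/16$.

Otherwise $\Delta=\tau\delta>\tau^{17}/480^{16}$. Each of $\delta$, $1-2\delta$ and $g_0$ is at least $\Delta$. Also $C_{\rm com}\ge(\gamma-\theta)^2\ge\Delta^2$, because $h'(\gamma)\ge0$ and $h''\le-2$. The bound just proved for (c) therefore gives

$$
C_{\rm OT}=\Omega(\Delta^{K_0+5})=\Omega(\tau^{17(K_0+5)}).
$$

We take $K=17(K_0+5)$.

## V. Converse

Consider a protocol with $n$ channel uses, string length $k$ and error $\epsilon$. Run it honestly at noise level $\delta$ on independent uniform inputs $S_0,S_1$. Let $\mathsf A$ be Alice's inputs and randomness, $\mathsf B$ Bob's randomness, and $\Pi$ the public transcript. Let $X^n,Y^n$ be the channel inputs and outputs. A subscript on an entropy gives the value of $c$.

We need only two attacks. In the first, Alice selects the level $\gamma$ and flips each $X_i$ with probability $\theta$ before sending it; call the result $Z_i$. In the second, Bob selects $\gamma$, receives $W_i$, and flips it with probability $\theta$ to obtain $Y_i$. In all other respects they follow the protocol. Neither attack changes the joint law of the protocol's variables.

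Let $V$ be Bob's view in his attack with $c=0$. It yields $S_0$ with probability at least $1-\epsilon$, so the simulated view does so with probability at least $1-2\epsilon$. When the simulator asks for $S_1$, it guesses $S_0$ with probability at most $1/2$. It therefore asks for $S_1$ with probability at most $4\epsilon$, and by continuity

$$
H_0(S_1\mid V)\ge k-O(\epsilon k+1).\tag{6}
$$

**Lemma V.1.** *Add to the channel an output $Q_i$ such that $(Q_i\oplus X_i,\,Q_i\oplus Y_i)$ has the law of a fixed pair $(N_1,N_2)$ and is independent of $\mathsf A$, $\mathsf B$ and the past. If Alice can generate $Q^n$ in her attack, then*

$$
H_0(S_1\mid Q^n\Pi)\le nI(N_1;N_2)+O(\epsilon k+1).
$$

**Proof.** Let $c=1$. After $i$ channel uses, consider $\Phi=I(\mathsf A;\mathsf BY^i\mid Q^i\Pi)$, where $\Pi$ is the transcript so far. Initially $\Phi=0$. A public message is a function of one party's data and $\Pi$, so it cannot increase $\Phi$. After a further channel use $(X,Y,Q)$, the new value is

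$$
I(\mathsf A;\mathsf BY^i\mid Q^iQ\Pi)+I(\mathsf A;Y\mid\mathsf BY^iQ^iQ\Pi).
$$

The bit $Q$ is generated from $(\mathsf A,\Pi)$ and fresh noise, so the first term is at most $I(\mathsf AQ;\mathsf BY^i\mid Q^i\Pi)=\Phi$. The second is at most $H(N_2)-H(N_2|N_1)$. At the end, therefore, $\Phi\le nI(N_1;N_2)$.

Bob recovers $S_1$ from $(\mathsf B,Y^n,\Pi)$, so Fano's inequality gives $H_1(S_1\mid Q^n\Pi)\le\Phi+\epsilon k+1$. The variables $(S_1,Q^n,\Pi)$ belong to the view of a cheating Alice. Their laws for $c=0$ and $c=1$ are thus within distance $\epsilon$, and continuity finishes the proof. ∎

*The bound $C_{\rm OT}\le C_{\rm com}$.* Since $\theta<\gamma$, there is $\eta$ with $\theta*\eta=\gamma$. Realize the channel as a chain $X\to Z\to W\to Y$ of binary symmetric channels with crossover probabilities $\theta,\eta,\theta$. Then $Z$ is distributed as in Alice's attack and $W$ as in Bob's.

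Lemma V.1 with $Q=Z$ gives $H_0(S_1\mid Z^n\Pi)=O(\epsilon k+1)$. With (6), and for $c=0$,

$$
k-O(\epsilon k+1)\le I(S_1;Z^n\mid\mathsf BW^nY^n\Pi)\le I(\mathsf A;Z^n\mid\mathsf BW^nY^n\Pi).
$$

We follow $\Psi=I(\mathsf A;Z^i\mid\mathsf D)$ through the protocol, where $\mathsf D=(\mathsf B,W^i,Y^i,\Pi)$. Bob's messages leave it unchanged and Alice's cannot increase it. After a further channel use it becomes

$$
I(\mathsf A;Z^i\mid\mathsf DWY)+I(\mathsf A;Z\mid Z^i\mathsf DWY).
$$

The first term is at most $\Psi$, because $(W,Y)$ is generated from $(\mathsf A,\Pi)$ and fresh noise. The second is at most

$$
H(Z\oplus W)-H(Z\mid XW)=h(\eta)-\big(h(\theta)+h(\eta)-h(\gamma)\big)=C_{\rm com}.
$$

Hence $k(1-O(\epsilon))\le nC_{\rm com}+O(1)$, which completes part (a).

*The quadratic bound.* We construct a single output $Q$ that either cheater can generate. In his attack, Bob sets $Q=Y\oplus1$ if $W\ne Y$. If $W=Y$, he sets $Q=Y$ with probability $\delta/(2\gamma(1-\theta))$ and $Q=Y\oplus1$ otherwise. This probability is at most 1 because $\theta\le\gamma$.

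Write $\pi=\delta/(2\gamma)$. Then $\Pr[Q=Y=X]=(1-\gamma)\pi$ and $\Pr[Q=Y\ne X]=\gamma\pi=\delta/2$. Since $\Pr[X\ne Y]=\delta$, the pair $(N_1,N_2)=(Q\oplus X,Q\oplus Y)$ satisfies

$$
\Pr[0,0]=(1-\gamma)\pi,\qquad \Pr[1,0]=\Pr[0,1]=\gamma\pi .
$$

This law is symmetric. Alice therefore obtains the same joint law by applying Bob's rule to $(Z,X)$ in place of $(W,Y)$. Both (6) and Lemma V.1 now apply to $H_0(S_1\mid Q^n\Pi)$, and they give $C_{\rm OT}\le I(N_1;N_2)$.

Each $N_i$ is zero with probability $\pi$, and their correlation coefficient is

$$
\chi=\frac{(1-\gamma)\pi-\pi^2}{\pi(1-\pi)}=\frac{\Delta}{2\gamma-\delta}.
$$

By Jensen's inequality,

$$
I(N_1;N_2)\le\log\sum_{x,y}\frac{\Pr[x,y]^2}{\Pr[N_1=x]\Pr[N_2=y]}=\log(1+\chi^2).
$$

This completes part (c).

*The upper bound in (b).* If $\gamma\le1/4$, the first inequality in (5) gives $C_{\rm com}\le2\Delta h(\delta)/\gamma\le4\tau h(\delta)$.

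If $\gamma>1/4$, then $2\gamma-\delta=\Delta+2\gamma^2>1/8$, so $\chi\le\min\{1,4\tau\}$. Since $\log(1+\chi^2)\le\chi$ on $[0,1]$ and $h(\delta)>4/5$, we get $C_{\rm OT}\le5\tau h(\delta)$. Theorem III.3 is proved. ∎

## VI. Final Remarks

We determined the OT capacity of unfair noisy channels to first order at low noise, when $\tau$ is bounded away from zero, and up to a factor polynomial in $1/\tau$ everywhere. The converse uses only parties who follow the protocol apart from adding noise themselves. In that low-noise regime, then, arbitrary malicious behaviour costs nothing more to first order.

We did not obtain an exact formula for fixed $(\gamma,\delta)$. Such a formula would include the fair binary symmetric channel as the case $\gamma=\delta$. Two smaller questions also remain. One is the exponent with which the capacity vanishes near the trivial channels: we proved that it is at least 2 and at most an absolute constant, which we did not try to optimize. The other is the order of the capacity as $\delta\to1/2$ when $(1-2\gamma)/(1-2\delta)$ is unbounded, where the commitments dominate the cost of our protocol.
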